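# SHARP HIGH-CONFIDENCE SEQUENTIAL LIMITS FOR A DISCRIMINATION PROBLEM, AND WHEN TO POOL THE CONTROLS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A test observation $Y(x)$ at a real dose $x$ has mean $M(x)$ and variance at most $\sigma^2$. A control observation $Z$ has mean $\alpha$ and variance at most $\gamma^2$. The bounds $\sigma,\gamma>0$ are known. Beyond them, one knows only that
$$[M(x)-\alpha](x-\theta)\ge 0\quad\text{for all }x, \tag{1.1}$$
where $\theta$ is to be found. In a biological assay, $\theta$ is the dose of a new drug that matches a standard treatment.

Hamilton [14] compared two Robbins–Monro schemes for this problem. His Process I subtracts from each test response only the controls of the same step. His Process II subtracts the mean of all controls seen so far. He found that pooling can do harm, and he tuned both schemes to shorten the large-sample confidence interval. That interval rests on a normal approximation and on the unknown slope $\beta=M'(\theta)$, while the exact interval of Fieller [10] needs a straight line and normal errors. Two questions remain. How precise can limits be if they must hold at every sample size under (1.1) and the variance bounds alone? And should the controls be pooled to obtain them?

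This paper answers both questions to first order as the error probability $\delta$ tends to zero. After $n$ observations of either kind, a procedure reports an upper limit $\theta_n^+$ (the case $k=1$, with $\theta_n^-=-\infty$) or two limits $\theta_n^-,\theta_n^+$ (the case $k=2$). It is *valid* for a model if
$$\Pr\{\theta_n^-\le\theta\le\theta_n^+\text{ for all }n\}\ge1-\delta .$$
Its precision is measured by $\Delta_n=\theta_n^+-\theta$ if $k=1$, and by $\Delta_n=\max\{\theta_n^+-\theta,\theta-\theta_n^-\}$ if $k=2$. Put
$$\ell=\log(1/\delta),\qquad L=\log\log n .$$
As $\delta\to0$ and $n/\ell\to\infty$, with no restriction on $L/\ell$, the best attainable $\Delta_n$ is
$$\beta^{-1}(2\Psi/n)^{1/2},$$
with $\Psi$ given by (2.3). This has the following meaning.

- A procedure valid for all models comes within any factor greater than one of this value, with probability tending to one, if $M'(\theta)=\beta>0$ and the squared errors are uniformly integrable near $\theta$.
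- No valid procedure improves on it by a constant factor, with probability tending to one, uniformly over large $n$ and over bounded shifts of a straight line with normal errors.

If $\alpha$ is known, as in the problem of Robbins and Monro [16], then
$$\Psi=\sigma^2\max\{ke\,\ell,\ \ell+L\},\qquad e=2.718\cdots. \tag{1.2}$$
If $\alpha$ is unknown, there are constants $0<\lambda_1\le\lambda_2<ke-1$ such that
$$\Psi=\begin{cases}R^2(k^{1/2}\sigma+\gamma)^2\,\ell,& L\le\lambda_1\ell,\\[2pt] (\sigma+\gamma)^2(\ell+L),& L\ge\lambda_2\ell,\end{cases} \tag{1.3}$$
where $R\in(1,e^{1/2})$ solves
$$2\log R+4q/R-q^2/R^2=1+2q,\qquad q=\gamma/(k^{1/2}\sigma+\gamma). \tag{1.4}$$
In the first range the iterated logarithm costs nothing. In the second, ignorance of the form of $M$ costs nothing. For procedures that, like Process I, retain only one test-minus-control difference from each step, $\Psi$ is replaced by
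$$\Psi_{\rm I}=(\sigma+\gamma)^2\max\{ke\,\ell,\ \ell+L\}. \tag{1.5}$$
It turns out that $\Psi<\Psi_{\rm I}$ if and only if
$$\log\log n<(ke-1)\log(1/\delta). \tag{1.6}$$
Thus pooling gives a first-order gain exactly in the range (1.6). For two-sided limits with $\sigma=\gamma$ and $L\le\lambda_1\ell$, it saves 41 percent of the observations.

The reason is that test observations expire. Under (1.1), a response at $x$ supports an upper limit $y$ only if $x\le y$, and it says little if $x$ is very near $\theta$. As the limits close in, each useful dose is eventually left outside them. This produces the factor $e$. Control observations never expire.

Guaranteed intervals for a root go back to Farrell [8], and confidence sequences to Darling and Robbins [6]. Bisection with sequential tests is studied by Frazier, Henderson and Waeber [11] and by Yu, Banerjee and Ritov [20], who also give a confidence sequence. The finite-sample, time-uniform distance bounds for stochastic gradient methods in [1], [2] and [4] use a known lower bound on the slope. Those of Xie et al. [19] have only asymptotic coverage. For finitely many doses and a single terminal decision, sharp constants as $\delta\to0$ are due to Garivier, Ménard and Rossi [13], following Garivier and Kaufmann [12]. I know of no earlier determination of $\Psi$, even in the case (1.2).

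The lower bound combines the change of measure of [12] with the counting of scales used by Farrell [9] and by Duchi and Haque [7]. The constant $e$ arises in a similar way in randomized online bidding [5]. The upper bound recovers error probability from hypotheses later shown to be false, an idea taken from stepwise and online testing [15], [17].

Section 2 defines $\Psi$ and a procedure called Process III. Section 3 proves that this procedure is valid and attains $\Psi$. Section 4 proves the lower bound, and Section 5 derives (1.3)–(1.6) and the optimal design.

**2. Preliminaries.** A procedure may choose each observation, test or control, by any measurable and possibly randomized rule. Given the past, the response has the distribution belonging to that choice. Write $f=M-\alpha$. The following conditions will be used.

*Conditions on the distributions.*

F 1. $\operatorname{Var}Y(x)\le\sigma^2$ for all $x$, and $\operatorname{Var}Z\le\gamma^2$.

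F 2. The variables $[Y(x)-M(x)]^2$, for $x$ in some neighborhood of $\theta$, are uniformly integrable.

*Conditions on the regression function.*

M 1. Inequality (1.1) holds.

M 2. $f(x)=\beta(x-\theta)+o(|x-\theta|)$ as $x\to\theta$, with $\beta>0$.

A *translate* of a model is obtained by shifting the dose axis by at most 1 and adding a common constant to all responses.

For $0<c\le1$ and real $a$, let
$$\Phi(c,a)=\int_{c^2}^1(cv^{-1/2}-a)_+^2\,dv=2c^2\int_c^1(x-a)_+^2x^{-3}\,dx ,$$
and let $\varphi(a)=\sup_c\Phi(c,a)$ for $0\le a\le1$. For $0\le\rho\le1$ define
$$A(\rho)=\min_{0\le a\le1}\Big\{\frac{\rho a^2}{\gamma^2}+\frac{(1-\rho)\varphi(a)}{k\sigma^2}\Big\}, \tag{2.1}$$
$$B(\rho)=\min_{0\le b\le1}\Big\{\frac{\rho b^2}{\gamma^2}+\frac{(1-\rho)(1-b)^2}{\sigma^2}\Big\}=\Big(\frac{\sigma^2}{1-\rho}+\frac{\gamma^2}{\rho}\Big)^{-1}. \tag{2.2}$$
Here $\rho$ will be the fraction of controls. Both functions are continuous and concave, positive on $(0,1)$ and zero at the endpoints. Finally, put
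$$\Psi=\min_{0<\rho<1}\max\Big\{\frac{\ell}{A(\rho)},\frac{\ell+L}{B(\rho)}\Big\},\qquad h(n,\delta)=(2\Psi/n)^{1/2}. \tag{2.3}$$
Equivalently, $\Psi=(\ell+L)/\kappa(\omega)$ at $\omega=\ell/(\ell+L)$, where
$$\kappa(\omega)=\max_{0<\rho<1}\min\{A(\rho)/\omega,\ B(\rho)\},\qquad 0\le\omega\le1, \tag{2.4}$$
and $A(\rho)/0=\infty$.

LEMMA 2.1. (i) *For $0\le a<1$, the function $\Phi(\cdot,a)$ has a unique maximizer $c(a)$. It is the only solution in $(a,1)$ of $\Phi(c,a)=(c-a)^2$.*

(ii) *For $0<\rho<1$, the minimizer $a(\rho)$ in* (2.1) *is unique and lies in $(0,1)$. With $c=c(a(\rho))$,*
$$\frac{\rho a^2}{\gamma^2}+\frac{(1-\rho)\Phi(c,a)}{k\sigma^2}\ge A(\rho)\quad\text{for every real }a. \tag{2.5}$$

(iii) *The maximizer $\rho(\omega)$ in* (2.4) *is unique. The functions $\kappa(\omega)$, $\rho(\omega)$ and $c(a(\rho(\omega)))$ are continuous on $[0,1]$.*

PROOF. For $c\le a$, $\Phi$ increases in $c$. For $c>a$, one has $\partial_c\Phi=2c^{-1}[\Phi-(c-a)^2]$, and
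$$\frac{\Phi(c,a)}{(c-a)^2}=2\int_1^{1/c}\Big(1+\frac{y-1}{1-a/c}\Big)^2y^{-3}\,dy$$
decreases strictly from $\infty$ to $0$. This proves (i) and the continuity of $c(a)$.

The function $\varphi$ is convex. By the envelope theorem, $\varphi'(a)=\partial_a\Phi(c(a),a)<0$ for $a<1$. Also $\varphi'(1)=0$, since $0\le\varphi(a)\le(1-a)^2$. The strictly convex function in (2.1) therefore has an interior minimizer, characterized by
$$2\rho a/\gamma^2=-(1-\rho)\varphi'(a)/(k\sigma^2). \tag{2.6}$$
The left side of (2.5) is convex in $a$, with value $A(\rho)$ and derivative zero at $a(\rho)$. This proves (ii).

Equation (2.6) determines $\rho$ from $a$, so distinct values of $\rho$ have distinct minimizers. Hence $A$ is strictly concave, and so is $B$ for the same reason. The function maximized in (2.4) is thus strictly concave in $\rho$ and jointly continuous on $(0,1)\times[0,1]$. Its maximizers stay in a compact subinterval, because $B$ vanishes at the endpoints. This gives (iii). ∎

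Since $\Phi(c,0)=c^2\log c^{-2}$, one has $c(0)=e^{-1/2}$ and $\varphi(0)=1/e$. When $\alpha$ is known, Sections 2–4 apply with the control terms deleted, $Z$ replaced by $\alpha$, and $\rho=a=b=0$. Then $c=e^{-1/2}$, $A=1/(ke\sigma^2)$ and $B=1/\sigma^2$, which gives (1.2).

The next lemma uses the function of Catoni [3], $\psi(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$. Consider a batch of $m$ independent, identically distributed observations $V_1,\dots,V_m$ with mean $\mu$ and known variance bound $s^2$. For an integer $J\ge1$, define the *discrepancy* of a proposed mean $y$ by
$$D(y)=\max_{i=-J,\dots,J}\Big\{\sum_{l=1}^m\psi\Big(\frac{i(V_l-y)}{s\,m^{1/2}}\Big)-\frac{i^2}2\Big\}\ \ge0 .$$

LEMMA 2.2. (i) $Ee^{D(\mu)}\le2J+1$.

(ii) *Let $J\to\infty$ and $J^2/m\to0$, with $(V_1-\mu)^2$ ranging over a uniformly integrable family. Then, uniformly in $y$,*
$$D(y)\ge\tfrac12\min\{m(y-\mu)^2/s^2,\ J^2\}-o_P(J^2).$$

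PROOF. Since $e^{\psi(x)}\le1+x+x^2/2$, the exponential of each term in the maximum has mean at most 1 at $y=\mu$. This gives (i).

For (ii), take $0\le i\le J$ and $y=\mu-is\,m^{-1/2}$. The arguments of $\psi$ sum to $i^2+O_P(J)$. By the inequality $|\psi(x)-x|\le x^2\min(1,|x|)$ and uniform integrability, applying $\psi$ changes this sum by $o_P(J^2)$. So the $i$th term is $i^2/2+o_P(J^2)$. Since $\psi$ increases, that term is at least as large for all smaller $y$. Apply this to finitely many $i$ for which $i/J$ forms an arbitrarily fine grid in $[0,1]$, and argue symmetrically for $y>\mu$. ∎

To *measure $f(x)$ within $s$*, with error probability $\pi$, take $\lceil8\log(1/\pi)\rceil$ groups of $\lceil4(\sigma^2+\gamma^2)/s^2\rceil$ fresh differences $Y(x)-Z$. Let $\hat f(x)$ be the median of the group means. This is the usual median-of-means estimate. By the inequalities of Chebyshev and Hoeffding, $|\hat f(x)-f(x)|\le s$ with probability at least $1-\pi$, and in that event the measurement is called *correct*.

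*Process* III. Fix $0<\eta<1$ and $0<\zeta\le\eta/7$. Let $r=1+\zeta$, and let $W$ be the least integer with $r^{-W}\le\zeta$. A constant $H$ and an integer $d\ge1$ will be chosen in Section 3. For $j\ge1$ put
$$\varepsilon_j=r^{-j/2},\quad u_j=\zeta\varepsilon_j,\quad \Lambda_j=\ell+\log j,\quad t_j=\frac{2(1+\eta)\Lambda_j}{\kappa_j\varepsilon_j^2},\quad m_j=(1-r^{-1})t_j .$$
Here $\kappa_j,\rho_j,c_j$ are the three functions of Lemma 2.1 (iii) at $\omega_j=\ell/\Lambda_j$. For $j\ge W$, *window $j$* consists of the batches taken in part (d) of stages $j-W+1,\dots,j$. Start from $p_0=0$. Stage $j$ has five parts.

(a) *Search.* With $g=\varepsilon_j^{1/4}$, measure $f$ within $g^2$ at all multiples of $g$ in $[-1/g,1/g]$. Let $x_0$ be the least of these points with $\hat f>g^2$, or $0$ if there is none. Let $\beta_j=[\hat f(x_0+g)-\hat f(x_0)]/g$ if this is defined and positive, and $\beta_j=1$ otherwise.

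(b) *Approximation.* Let $\tilde p$ be the point of $[x_0-2g,x_0]$ nearest to $p_{j-1}$. Measure $f(\tilde p)$ within $H\varepsilon_j$, and put $p_j=\tilde p-\hat f(\tilde p)/\beta_j$. The use of an estimated slope follows Venter [18].

(c) *Audit of stage $i=j-d$, if $i\ge W$.* Measure $f$ within $u_i$ at $p_j\pm3u_i/\beta_i$ and at each dose $x$ of window $i$. Stage $i$ *passes* if
$$\hat f(p_j+3u_i/\beta_i)>u_i,\qquad \hat f(p_j-3u_i/\beta_i)<-u_i,$$
and $|\hat f(x)-\beta_i(x-p_j)|\le2u_i$ for all those $x$.

(d) *Main observations.* Take a batch of $\lceil\rho_jm_j\rceil$ controls. Take a batch of $\lceil(1-\rho_j)m_j/k\rceil$ tests at $p_j+c_j\varepsilon_j/\beta_j$. If $k=2$, take another such batch at $p_j-c_j\varepsilon_j/\beta_j$.

(e) *Report.* A *proposal* for window $j$ assigns one mean $\alpha'$ to all its control batches and a mean $\mu_x'$ to each of its test batches, where $x$ denotes the dose of the batch. Let $S$ be the sum of the discrepancies of these means, with $J=J_j=\lceil3\Lambda_j^{1/2}\rceil$ and with $s=\gamma$ or $s=\sigma$ as appropriate. Let $C_j$ consist of $p_j$ and all $y$ for which some proposal satisfies either
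$$(\mu_x'-\alpha')(x-y)\ge0\ \text{ for all }x,\qquad S\le\ell+\zeta\Lambda_j, \tag{2.7}$$
or
$$|\mu'_x-\alpha'-\beta_j(x-y)|\le6u_j\ \text{ for all }x,\qquad S\le(1+\zeta)\Lambda_j . \tag{2.8}$$
Let $\nu_j$ count the stages among $W,\dots,j$ that have failed their audit or still await it. Call stage $j$ *ready* if $j\ge W$ and $6\nu_j^2\le e^{\zeta\Lambda_j/2}$. From the end of stage $j$ until the end of the next, report $\sup C_j$ (and $\inf C_j$ if $k=2$) if stage $j$ is ready. At all other times report infinite limits.

Observations taken in (a)–(c) are called *auxiliary*. All sample sizes are nonrandom, and all doses depend on auxiliary observations only.

**3. Properties of Process III.** The threshold in (2.7) is too low for a union bound over all stages. The audits ensure that (2.7) is needed only at stages where $M$ fails to be nearly linear, and they keep count of those stages.

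THEOREM 3.1. *There is $\delta_0>0$, depending only on $\zeta$, such that for $\delta\le\delta_0$ Process* III *is valid for every model satisfying* F 1 *and* M 1.

PROOF. Choose $\delta_0\le1/e$ so that, for $\delta\le\delta_0$,
$$(2J_j+1)^{3W}\le e^{\zeta\Lambda_j/2}\ \text{ for all }j,\qquad \delta^{\zeta/2}\textstyle\sum_jj^{-1-\zeta/2}\le\frac13 .$$
The error probabilities of the measurements are assigned as follows, here and below. The search of stage $j$, its approximation step and its audit each receive $\delta/(18j^2)$, divided equally among their measurements. The event $\mathcal G$ that all measurements are correct then has probability at least $1-\delta/3$.

Condition on all auxiliary observations, including future ones, and suppose that $\mathcal G$ occurs. The doses, the outcomes of all audits and the numbers $\nu_j$ are now fixed. The main batches are independent samples. Let $S_j$ be the value of $S$ at the true means. By Lemma 2.2 (i), conditionally,
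$$\Pr\{S_j>z\}\le e^{\zeta\Lambda_j/2-z}. \tag{3.1}$$

Suppose that stage $j$ passes its audit. By M 1, $|p_{j+d}-\theta|\le3u_j/\beta_j$, and so $|f(x)-\beta_j(x-\theta)|\le6u_j$ throughout window $j$. By (2.8), $\theta\in C_j$ unless $S_j>(1+\zeta)\Lambda_j$. By (3.1), this exception has probability at most $(\delta/j)^{1+\zeta/2}$. These probabilities sum to at most $\delta/3$.

Suppose instead that $j$ is the $\nu$th stage to fail its audit. Then $\nu_j\ge\nu$. By (2.7), $\theta\in C_j$ unless $S_j>\ell+\zeta\Lambda_j$. If stage $j$ is ready, this exception has probability at most $\delta e^{-\zeta\Lambda_j/2}\le\delta/(6\nu^2)$. These probabilities also sum to at most $\delta/3$. A stage that is not ready makes no error. ∎

THEOREM 3.2. *For each $\eta\in(0,1)$, the constants $\zeta,H,d$ can be chosen, depending only on $\eta,\sigma,\gamma,k$, so that the following holds. For every model satisfying* F 1, F 2, M 1 *and* M 2,
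$$\Pr\{\Delta_n>(1+\eta)^2h(n,\delta)/\beta\}\to0\qquad\text{as }\delta\to0\text{ and }n/\ell\to\infty ,$$
*uniformly over the translates of the model.*

The proof rests on three lemmas. In them, $H$ and then $d$ are taken sufficiently large, depending on $\zeta,\sigma,\gamma$. All statements are uniform in $\delta\le\delta_0$ and over translates.

LEMMA 3.1. *As $j\to\infty$, the number of observations in the first $j$ stages lies between $(1-o(1))t_j$ and $(r+o(1))t_j$.*

LEMMA 3.2. *On $\mathcal G$, $\beta_j\to\beta$ uniformly. There is a nonrandom $j_0$ such that, on $\mathcal G$, every stage $j\ge j_0$ passes its audit and satisfies $|p_j-\theta|\le2H\varepsilon_j/\beta$. Moreover, $p_j-\theta=o_P(\varepsilon_j)$ as $\delta\to0$ and $j\to\infty$.*

LEMMA 3.3. *If $\zeta$ is small enough in terms of $\eta,\sigma,\gamma$, then*
$$\sup C_j\le\theta+(1+\eta)\varepsilon_j/\beta$$
*with probability tending to one as $\delta\to0$ and $j\to\infty$. If $k=2$, the symmetric bound holds for $\inf C_j$.*

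PROOF OF LEMMA 3.1. Note that $m_j$ is of exact order $\Lambda_j\varepsilon_j^{-2}$. The search uses $O(\varepsilon_j^{-3/2}[\Lambda_j+\log(1/\varepsilon_j)])=o(m_j)$ observations. The approximation step uses $O(\Lambda_j[1+H^{-2}\varepsilon_j^{-2}])$, which is at most $\zeta m_j/3$ for large $H$ and $j$. The audit of stage $j-d$ uses $O(\Lambda_j\varepsilon_{j-d}^{-2})=O(r^{-d}m_j)$, which is at most $\zeta m_j/3$ for large $d$.

For fixed $i$, continuity of $\kappa$ gives $t_{j-i}/t_j\to r^{-i}$, and these ratios are bounded by a constant times $r^{-i}$. Hence $\sum_{i\le j}m_i\sim t_j$. Any fixed number of initial stages uses $O(\ell)=o(t_j)$ observations. ∎

PROOF OF LEMMA 3.2. Work on $\mathcal G$ with $j$ large. By M 2, the grid point in $[\theta+g,\theta+2g)$ has $f>2g^2$. By M 1, every grid point with $\hat f>g^2$ is at least $\theta$. So $\theta\in[x_0-2g,x_0]$, and M 2 gives $\beta_j\to\beta$.

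It follows that $|\tilde p-\theta|\le\min\{2g,|p_{j-1}-\theta|\}$ and
$$|p_j-\theta|\le o(1)\,|\tilde p-\theta|+|\hat f(\tilde p)-f(\tilde p)|/\beta_j , \tag{3.2}$$
with a nonrandom $o(1)$. The last term is at most $H\varepsilon_j/\beta_j$, and $\varepsilon_{j-1}/\varepsilon_j$ is constant. Iteration gives $|p_j-\theta|\le2H\varepsilon_j/\beta$ from a nonrandom index onward.

Take $d$ so large that $2Hr^{-d/2}\le\zeta/2$. Then $|p_{j+d}-\theta|\le u_j/(2\beta)$. All points in the audit of stage $j$ are within $O(\varepsilon_j)$ of $\theta$, so at each of them
$$|f(x)-\beta_j(x-p_{j+d})|\le(\tfrac12+o(1))u_j .$$
All requirements of the audit follow.

For the last assertion, consider the measurement of $f(\tilde p)$, given $\tilde p$ near $\theta$. The groups have size of order $\varepsilon_j^{-2}$. By F 2 and the Lindeberg theorem, every limit law of the error of a group mean, divided by $\varepsilon_j$, is centered normal with bounded, possibly zero, variance. So for each $z>0$, the probability that this error exceeds $z\varepsilon_j$ is eventually bounded by a constant less than $\frac12$. The same holds for errors below $-z\varepsilon_j$. The number of groups tends to infinity, so the median has error $o_P(\varepsilon_j)$. Now use (3.2) and $\Pr(\mathcal G)\to1$. ∎

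PROOF OF LEMMA 3.3. It suffices to consider a sequence along which $\omega_j\to\omega$. Write $\kappa,\rho,c$ for the limits of $\kappa_j,\rho_j,c_j$, and abbreviate $\varepsilon=\varepsilon_j$, $\Lambda=\Lambda_j$. For $0\le i<W$, put $v_i=r^{-i}$ and $w_i=(1-r^{-1})r^{-i}$. Then $m_{j-i}/t_j\to w_i$ and $\sum w_i\ge1-\zeta$. By Lemma 3.2, the upper dose $x_i$ of stage $j-i$ satisfies
$$\beta(x_i-\theta)/\varepsilon\to cv_i^{-1/2},\qquad f(x_i)/\varepsilon\to cv_i^{-1/2} \tag{3.3}$$
in probability.

For a proposal, let $S^*$ be the sum over its batches of $m(\text{proposed mean}-\text{true mean})^2/(2s^2)$. Apply Lemma 2.2 (ii) conditionally on the doses. Since $J_j^2/2>4\Lambda$,
$$S^*\le S+o_P(\Lambda) \tag{3.4}$$
uniformly over proposals with $S\le2\Lambda$. These include all proposals in (2.7) and (2.8). Put $a=(\alpha'-\alpha)/\varepsilon$. With probability tending to one, the control terms of $S^*$ bound $|a|$ by a constant depending only on $\sigma,\gamma$. Now let $y>\theta+(1+\eta)\varepsilon/\beta$.

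Suppose that a proposal satisfies (2.7). By (3.3), $x_i<y$ whenever $v_i\ge c^2$, and then $\mu'_{x_i}\le\alpha'$. Hence
$$\frac{S^*}{\Lambda}\ge\frac{1+\eta}{\kappa}\Big[\frac{(1-\zeta)\rho a^2}{\gamma^2}+\frac{1-\rho}{k\sigma^2}\sum_{i:\,v_i\ge c^2}w_i(cv_i^{-1/2}-a)_+^2\Big]-o_P(1).$$
The sum is a Riemann sum for $\Phi(c,a)$, whose integrand is bounded and monotone. Its error is $O(\zeta)$, with a constant depending only on $\sigma,\gamma$. By (2.5),
$$S^*/\Lambda\ge(1+\eta)A(\rho)/\kappa-O(\zeta)-o_P(1).$$
Now $A(\rho)/\kappa\ge\omega$ by (2.4), and $A(\rho)/\kappa$ is bounded away from zero uniformly in $\omega$ by Lemma 2.1. For small $\zeta$, the right side therefore exceeds $\omega+2\zeta-o_P(1)$. This contradicts (2.7) and (3.4).

Suppose that a proposal satisfies (2.8). At every dose of the window, $f(x)=\beta_j(x-\theta)+o_P(\varepsilon)$. Since $7\zeta\le\eta$, with probability tending to one,
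$$\mu_x'-M(x)\le a\varepsilon-\beta_j(y-\theta)+6\zeta\varepsilon+o_P(\varepsilon)\le(a-1)\varepsilon .$$
Consequently
$$\frac{S^*}\Lambda\ge\frac{(1+\eta)(1-\zeta)}{\kappa}\Big[\frac{\rho a^2}{\gamma^2}+\frac{(1-\rho)(1-a)_+^2}{\sigma^2}\Big]-o_P(1).$$
The bracket is at least $B(\rho)\ge\kappa$, and $(1+\eta)(1-\zeta)>1+2\zeta$. This contradicts (2.8) and (3.4).

Both arguments are uniform in $y$ and in the proposal. The point $p_j$ is covered by Lemma 3.2, and the lower limit is treated symmetrically. ∎

PROOF OF THEOREM 3.2. Let $j$ be the last stage completed by time $n$. Since $n/\ell\to\infty$, also $j\to\infty$. By Lemma 3.1,
$$(1-o(1))t_j\le n\le(r^2+o(1))t_j .$$
Thus $\log n=j\log r+\log\Lambda_j+O(1)$, which gives $\ell+L\sim\Lambda_j$. By continuity of $\kappa$,
$$\varepsilon_j^2\le(1+\eta)(r^2+o(1))\,h(n,\delta)^2 .$$
On $\mathcal G$, Lemma 3.2 gives $\nu_j\le j_0+d$, so stage $j$ is ready once $\delta$ is small. Since $r^2<1+\eta$, Lemma 3.3 completes the proof. ∎

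**4. A lower bound for all procedures.** Fix $\beta>0$. Let $P_{\theta,\alpha}$ be the model with $M(x)=\alpha+\beta(x-\theta)$ and normal errors of variances $\sigma^2$ and $\gamma^2$.

THEOREM 4.1. *For each small $\delta$, let a procedure be given that is valid for all models with these normal errors and a continuous, strictly increasing $M$ satisfying $M(\theta)=\alpha$. Let $0<\eta<1$, and let $N=N(\delta)$ be integers with $N/\ell\to\infty$. Then*
$$\liminf_{\delta\to0}\ \sup_{N\le n\le N^2}\ \sup_{|\theta|,|\alpha|\le1}P_{\theta,\alpha}\{\Delta_n\ge(1-\eta)h(n,\delta)/\beta\}>0 .$$

PROOF. Suppose that the suprema tend to zero along a sequence $\delta\to0$. Put $\Lambda=\ell+\log\log N$, and pass to a subsequence with $\ell/\Lambda\to\omega$. Real times $t$ will be rounded down when they count observations. On $[N,N^2]$ one has $\ell+L=\Lambda+O(1)$. Hence there is $\kappa'>\kappa(\omega)$ such that
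$$P_{\theta,\alpha}\{\Delta_t<\varepsilon_t/\beta\}\to1,\qquad \varepsilon_t=(2\Lambda/\kappa't)^{1/2}, \tag{4.1}$$
uniformly in $t\in[N,N^2]$ and $|\theta|,|\alpha|\le1$. Note that $\varepsilon_N\to0$.

Let $K_t(P,Q)$ be the Kullback–Leibler divergence between the laws of the experiment up to time $t$. For the normal models below, the chain rule expresses it as the $P$-expectation of the sum, over observations, of the squared difference of means divided by twice the variance. For an event $E$ determined by time $t$, the data-processing inequality gives
$$K_t(P,Q)\ge P(E)\log[1/Q(E)]-\log2 . \tag{4.2}$$
The proof selects one model and one stretch of time, and shows that the average control fraction there must satisfy two incompatible requirements.

*Choice of the model.* Fix $T>1$. Let $I=\lceil\log N/(4\log\Lambda)\rceil$ and $n_i=N\Lambda^{2i}$ for $0\le i<I$. The intervals $(n_i/\Lambda,n_i\Lambda]$ are disjoint. For small $\delta$, the interval $[n_i,Tn_i]$ lies in the $i$th of them and in $[N,N^2]$.

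Let $\tau(y)$ be the first $n$ with $\theta_n^+<y$, and put
$$\pi_i(\theta,\alpha)=P_{\theta,\alpha}\{n_i/\Lambda<\tau(\theta)\le n_i\Lambda\}.$$
Validity gives $\sum_i\pi_i\le\delta$. So for some $i$, the integral of $\pi_i$ over $[-1,1]^2$ is at most $4\delta/I$. Fix this $i$, and let $\mu$ be the probability measure $dt/(t\log T)$ on $[n_i,Tn_i]$. By Fubini's theorem and translation invariance of Lebesgue measure, some $(\theta,\alpha)\in[-\frac12,\frac12]^2$ satisfies
$$\int\!\!\int_0^1\pi_i(\theta+\varepsilon_t/\beta,\ \alpha+b\varepsilon_t)\,db\,d\mu(t)\le4\delta/I\le16e^{-\Lambda}\log\Lambda . \tag{4.3}$$
Let $P=P_{\theta,\alpha}$. Let $t\rho_t$ be the expected number of controls up to time $t$ under $P$, and put $\bar\rho=\int\rho_t\,d\mu(t)$.

*Linear alternatives.* By Markov's inequality, the integrand in (4.3) is at most $\Lambda e^{-\Lambda}$ outside a set of pairs $(t,b)$ of measure $o(1)$. Take a pair outside that set. Let $Q=P_{\theta+\varepsilon_t/\beta,\,\alpha+b\varepsilon_t}$ and $\tau=\tau(\theta+\varepsilon_t/\beta)$. Passing from $P$ to $Q$ raises the control mean by $b\varepsilon_t$ and lowers every test mean by $(1-b)\varepsilon_t$.

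By (4.1), $P\{\tau\le t\}\to1$. Also $K_{n_i/\Lambda}(P,Q)=O(1)$ and $Q\{\tau<\infty\}\le\delta$, so (4.2) gives $P\{\tau\le n_i/\Lambda\}=O(1/\ell)$. Applying (4.2) to the event $\{n_i/\Lambda<\tau\le t\}$ now gives
$$(1-o(1))\Lambda\le K_t(P,Q)\le\frac{\Lambda}{\kappa'}\Big[\frac{\rho_tb^2}{\gamma^2}+\frac{(1-\rho_t)(1-b)^2}{\sigma^2}\Big].$$
The bracket is uniformly Lipschitz in $b$. Therefore $B(\rho_t)\ge\kappa'-o(1)$ for all $t$ outside a set of $\mu$-measure $o(1)$. Since $B$ is nonnegative and concave,
$$B(\bar\rho)\ge\kappa'-o(1). \tag{4.4}$$

*Alternatives with a flat piece.* Let $a$ attain the minimum in (2.1) at $\bar\rho$. For $t\in[n_i,Tn_i]$, let $Q$ have control mean $\alpha+a\varepsilon_t$. Let its regression function equal $\alpha+a\varepsilon_t$ where $a\varepsilon_t<f(x)\le\varepsilon_t$, and agree with $M$ elsewhere. Here $f(x)=\beta(x-\theta)$.

This regression function is a pointwise limit, with uniformly bounded differences, of continuous strictly increasing functions that cross $\alpha+a\varepsilon_t$ at $\theta+\varepsilon_t/\beta$. By bounded convergence, the divergences $K_t$ from $Q$ to those models tend to zero. Their validity therefore implies
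$$Q\{\theta_t^+<\theta+\varepsilon_t/\beta\}\le\delta .$$
By (4.1) and (4.2), $K_t(P,Q)\ge(1-o(1))\ell$.

If $k=2$, average this inequality with its mirror image for the lower limit. Any one dose lies in at most one of the two flat pieces. Put $\chi(z)=(z-a)^2$ for $a<z\le1$ and $\chi(z)=0$ otherwise. For either value of $k$, uniformly in $t$,
$$\omega\kappa'-o(1)\le\frac{\rho_ta^2}{\gamma^2}+\frac1{k\sigma^2t}\,E\sum_{s\le t}\chi\big(|f(X_s)|/\varepsilon_t\big), \tag{4.5}$$
where $s$ runs over the times of test observations and $X_s$ is the dose used.

The key step is to bound what a single test observation contributes over its whole lifetime. Put $s'=\max(s,n_i)$ and $c=|f(X_s)|/\varepsilon_{s'}$. The substitution $v=s'/t$ gives, whatever the dose,
$$\int_{s'}^\infty\chi\big(|f(X_s)|/\varepsilon_t\big)\frac{dt}{t^2}=\frac1{s'}\int_0^1\chi(cv^{-1/2})\,dv\le\frac{\varphi(a)}{s'} .$$
Furthermore, $1/s'=\int_{s'}^{Tn_i}t^{-2}dt+1/(Tn_i)$, so
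$$E\sum_{s\le Tn_i}1/s'\le(1-\bar\rho)\log T+1 .$$
Integrating (4.5) with respect to $\mu$, and using $\varphi\le1$, yields
$$A(\bar\rho)\ge\omega\kappa'-(\sigma^2\log T)^{-1}-o(1). \tag{4.6}$$

Take limit points of $\bar\rho$ in (4.4) and (4.6), first as $\delta\to0$ and then as $T\to\infty$. This produces a $\rho$ with $B(\rho)\ge\kappa'$ and $A(\rho)\ge\omega\kappa'$. Hence $\kappa(\omega)\ge\kappa'$, a contradiction. ∎

*Comment.* The proof of (4.4) uses validity only for straight lines of slope $\beta$, and $\max B=(\sigma+\gamma)^{-2}$. So the second line of (1.3) could not be improved even if $M$ were known to be such a line.

**5. Optimal design.** The function $B$ is largest at the allocation $\rho_0=\gamma/(\sigma+\gamma)$, which is the one appropriate for point estimation. Let $\rho_*$ maximize $A$, and put
$$\lambda_1=B(\rho_*)/A(\rho_*)-1,\qquad\lambda_2=B(\rho_0)/A(\rho_0)-1 .$$

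THEOREM 5.1. *Equation* (1.4) *has exactly one solution $R>1$, and $R<e^{1/2}$. Formula* (1.3) *holds, with $0<\lambda_1\le\lambda_2<ke-1$. When $L\le\lambda_1\ell$, the optimal design constants are $c=1/R$ and $\rho=\rho_*$, where*
$$\frac{\rho_*}{1-\rho_*}=\frac{\gamma^2}{k\sigma^2}\Big(1-\frac1R\Big)\Big(\frac2q-1-\frac1R\Big). \tag{5.1}$$

PROOF. The left side of (1.4) has derivative $2(R-q)^2/R^3>0$ for $R\ge1$. It falls short of the right side by $(1-q)^2$ at $R=1$, and exceeds it by $q(4e^{-1/2}-2-q/e)>0$ at $R=e^{1/2}$. This proves the first assertion.

Let $a\in(0,1)$ solve $a^2/\gamma^2=\varphi(a)/(k\sigma^2)$. By (2.1), $A(\rho)\le a^2/\gamma^2$ for all $\rho$, with equality at the $\rho$ given by (2.6). That value is therefore $\rho_*$. Put $c=c(a)$. Since $\varphi(a)=(c-a)^2$, one has $a=qc$. Direct integration gives
$$\Phi(c,a)=c^2\log c^{-2}-4ac(1-c)+a^2(1-c^2).$$
With $R=1/c$, the equation $\Phi(c,a)=(c-a)^2$ becomes (1.4), and (2.6) becomes (5.1). Also
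$$1/A(\rho_*)=\gamma^2/a^2=R^2(k^{1/2}\sigma+\gamma)^2 .$$
By (2.3), $\Psi$ is at least $\ell/A(\rho_*)$ and at least $(\ell+L)/B(\rho_0)$. The first bound is attained at $\rho_*$ if $L\le\lambda_1\ell$, and the second at $\rho_0$ if $L\ge\lambda_2\ell$. This proves (1.3).

Since $\varphi(b)<(1-b)^2$ for $b<1$, one has $A<B$ on $(0,1)$, so $\lambda_1>0$. The definitions of $\rho_0$ and $\rho_*$ give $\lambda_1\le\lambda_2$. Finally, for $x\ge0$ and every real $a$,
$$\rho_0a^2/\gamma^2+(1-\rho_0)(x-a)_+^2/\sigma^2\ge B(\rho_0)x^2 .$$
Take $a=a(\rho_0)>0$ and $x=(ev)^{-1/2}$, and integrate over $1/e\le v\le1$. The result is
$$(1-e^{-1})\rho_0a^2/\gamma^2+(1-\rho_0)\varphi(a)/\sigma^2\ge B(\rho_0)/e .$$
The left side is strictly less than $kA(\rho_0)$. Hence $\lambda_2<ke-1$. ∎

Call a procedure *of Type* I if it works in steps of the following kind. In each step it selects one dose and numbers $m',m''\ge1$, takes $m'$ tests and $m''$ controls, and retains only the difference of the two averages. Its choices and reports may depend in any way on the retained differences. Hamilton's Process I uses its data in this manner.

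THEOREM 5.2. *Replace $\Psi$ by $\Psi_{\rm I}$ in the definition of $h(n,\delta)$. For each $\eta\in(0,1)$, there are Type* I *procedures for which Theorems* 3.1 *and* 3.2 *hold, under the same conditions. Theorem* 4.1 *holds for all Type* I *procedures satisfying its hypothesis. Moreover, $\Psi<\Psi_{\rm I}$ under* (1.6), *and $\Psi=\Psi_{\rm I}$ otherwise.*

PROOF. A retained difference has mean $f(x)$ and variance at most $s^2=\sigma^2/m'+\gamma^2/m''$. The quantity $(m'+m'')s^2$ is at least $(\sigma+\gamma)^2$, and suitable fixed $m',m''$ bring it arbitrarily close to that value. The differences inherit F 2. Treat them as observations with known target $0$ and variance bound $s^2$, and apply Process III with a smaller $\eta$. By (1.2), this gives the upper bound.

For the lower bound, consider the problem with known target $0$ and normal errors of variance $(\sigma+\gamma)^2$. A step of any Type I procedure can be simulated there with the same number of observations. One averages $m'+m''$ observations at the chosen dose and adds independent normal noise to raise the variance to $s^2$. Theorem 4.1 with known target now applies.

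Finally, Theorem 5.1 gives $1/A(\rho_0)<ke(\sigma+\gamma)^2$, while
$$(\sigma+\gamma)^2(\ell+L)\le\Psi\le\max\{\ell/A(\rho_0),\ (\sigma+\gamma)^2(\ell+L)\}.$$
Comparison with (1.5) proves the last assertion. ∎

Table 1 gives the two-sided constants. Its last two rows are proportional to the numbers of observations needed for a given precision.

TABLE 1. *Optimal two-sided design when $L\le\lambda_1\ell$*

| $\sigma^2/\gamma^2$ | .01 | .25 | 1 | 4 | 100 |
|---|---|---|---|---|---|
| $R$ | 1.20 | 1.40 | 1.48 | 1.55 | 1.63 |
| $\lambda_1$ | 0.4 | 1.3 | 1.9 | 2.6 | 3.9 |
| control fraction $\rho_*$ | .79 | .49 | .34 | .21 | .05 |
| fraction $\rho_0$ for estimation | .91 | .67 | .50 | .33 | .09 |
| pooled, $\Psi/[(\sigma+\gamma)^2\ell]$ | 1.56 | 2.54 | 3.21 | 3.91 | 5.00 |
| Type I, $\Psi_{\rm I}/[(\sigma+\gamma)^2\ell]$ | 5.44 | 5.44 | 5.44 | 5.44 | 5.44 |

In this range the design places its tests a fraction $1/R$ of the way from the current estimate to each limit. In every case tabulated, it also takes fewer controls than point estimation would suggest.

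*Comment.* The results are first-order statements as $\delta\to0$, and Process III has not been tuned for moderate samples. The criterion $\Delta_n$ is the distance from $\theta$ to the farther limit. For intervals centered at an estimate with error $O_P(n^{-1/2})$, such as those in [14], it agrees to first order with the half-length. The least possible length of intervals that are deliberately off center is not determined here.
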